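\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\C}{\mathcal{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nc}{\hat{\overline{\pi}}_n(Q)}
\newcommand{\hJ}{\hat{\mathcal{J}}_{n,Q}}
\newcommand{\hI}{\hat{\mathcal{I}}_{n,Q}}

\title{A Rank Approach to the Coverage of\\ Optimal Transport Confidence Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Confidence intervals can be built by transporting an atomic measure to the empirical law of $m$ replicates of an estimation error. Valvason, del Barrio and Sperlich introduced these intervals and bounded their non-coverage probability using martingale concentration and uniform control of the quantile process. We give an elementary proof that needs neither tool. Its only probabilistic step is that one rank among $m+1$ exchangeable variables is uniform. The proof removes a term from the bound and shows that non-coverage never exceeds $\alpha+2/(m+1)$. For compactly supported errors we obtain the theorem in full. For errors with exponential moments we obtain it for all sources whenever $2/(m+1)\le\alpha\le 1-1/(7m)$. Restrictions at both ends are unavoidable: the published statement is false for every smaller $\alpha$, and for $\alpha$ close enough to one. We also give a direct proof of consistency.
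\end{abstract}

\section{Introduction}\label{sec:intro}

To build a confidence interval for a real parameter $\theta_0$, one needs two quantiles of the law $P_n$ of the scaled error $\vartheta_n=r_n(\hat\theta_n-\theta_0)$. \citet{vbs} (henceforth VBS) select them by optimal transport (OT). They fix a source $Q=\sum_{i=1}^M q_i\delta_{x_i}$ and a set $\C$ of atoms with mass at least $1-\alpha$. They then transport $Q$ to the empirical law of $m$ replicates of $\vartheta_n$ and invert the interval spanned by the image of $\C$.

The main finite-sample result of VBS, their Theorem~3.3, states that the non-coverage probability satisfies
\begin{equation}\label{eq:vbs}
\nc\le\alpha+\sum_{i\in\C}q_i\Big(2\exp\big(-m f_{\min}^2g_i^2/2\big)+A(g_i)\Big)
+\sqrt{2\ln(1/\delta)\sum_{i=1}^M q_i^2}
\end{equation}
with probability at least $1-\delta$. Here $f_{\min}$ is a lower bound on the density of $P_n$, the gap $g_i$ separates the image of $x_i$ from the ends of the population interval, and $A$ is a tail term. Precise definitions are in Section~\ref{sec:finite}.

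The original argument estimates, for each atom, the probability that its image is not covered. It passes through two lemmas on the quantile process, the Dvoretzky--Kiefer--Wolfowitz--Massart inequality, a union bound in the tails, and the Azuma--Hoeffding inequality for a martingale indexed by the atoms.

We do not estimate these probabilities. The interval can miss only if $\vartheta_n$ has an extreme rank among the replicates, and counting these ranks gives $\nc\le\alpha+2/(m+1)$. It remains to compare two deterministic numbers. In the compact case, the atoms near the two ends of $\C$ enter \eqref{eq:vbs} with a factor of at least one, and their mass already pays for the term $2/(m+1)$.

\paragraph{Related Works}
The ingredients are classical. The coverage of an interval between order statistics was determined by \citet{wilks}. Uniformity of a rank underlies Monte Carlo tests \citep{dwass} and conformal prediction, and \citet{hall} studied bootstrap intervals with a fixed number of replicates. The work closest to our Proposition~\ref{pr:rank} is \citet[Theorem~1]{pk}, which also allows the replicates to have only approximately the right law. Lemma~\ref{lem:quantile} is a form of the monotone rearrangement \citep[Chapter~2]{santambrogio}, which VBS also use. Corollary~\ref{cor:cond} combines the distribution found by Wilks with Hoeffding's inequality, as \citet[Proposition~2a]{vovk} does for conformal predictors. We claim no novelty for these ideas. Our contribution is the derivation of \eqref{eq:vbs} from them and the study of its range of validity. We know of no other proof of \eqref{eq:vbs} besides the original argument.

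\medskip
VBS state \eqref{eq:vbs} under either of two conditions on $P_n$. Under the first, compact support, Theorem~\ref{th:main} proves it without restriction and without its last term. Under the second, exponential moments, the statement is false at extreme levels $\alpha$ (Proposition~\ref{pr:counter}), so it cannot be proved as printed. We prove it, again without the last term, for all $Q$ and $\C$ when $2/(m+1)\le\alpha\le1-1/(7m)$. At $\alpha=0.1$ this means $m\ge19$, and the statement fails for every $m\le18$. We also prove it for all $\alpha$ and $m$ when the density bound extends beyond the two quantile levels in use.

Section~\ref{sec:problem} identifies the endpoints as quantiles. Section~\ref{sec:emp} proves the consistency theorem of VBS and then the finite-sample bound. Section~\ref{sec:range} treats coverage given the replicates and states the counterexamples, and Section~\ref{sec:concl} concludes. The proof of \eqref{eq:vbs} consists of Lemma~\ref{lem:quantile}, Proposition~\ref{pr:rank} and Theorem~\ref{th:main} alone.

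\section{The Statistical Problem and Transport Quantiles}\label{sec:problem}

\subsection{Monotone Transport Revisited}

Let $x_1<\dots<x_M$ be the atoms of $Q$, with weights $q_i>0$, and put $V_0=0$ and $V_i=q_1+\dots+q_i$. A convex function $\varphi$ is a \emph{potential} from $Q$ to a probability measure $\mu$ if there are random variables $X\sim Q$ and $Y\sim\mu$ with
\[
D^-\varphi(X)\le Y\le D^+\varphi(X)\quad\text{almost surely},
\]
where $D^\pm$ are the one-sided derivatives. This is the only property of the optimal potentials for quadratic cost that we use. A point $y\in[-\infty,\infty]$ is a \emph{$p$-quantile} of $\mu$ if $\PP(Y<y)\le p\le\PP(Y\le y)$ for $Y\sim\mu$.

\begin{lemma}[Slopes are Quantiles]\label{lem:quantile}
For any potential $\varphi$ from $Q$ to $\mu$, the slope $D^-\varphi(x_i)$ is a $V_{i-1}$-quantile of $\mu$, and $D^+\varphi(x_i)$ is a $V_i$-quantile of $\mu$.
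\end{lemma}

\begin{proof}
Let $y=D^-\varphi(x_i)$. By convexity, $X<x_i$ implies $Y\le y$, and $X\ge x_i$ implies $Y\ge y$. Hence $\PP(Y<y)\le\PP(X<x_i)\le\PP(Y\le y)$. For $D^+\varphi(x_i)$, split according to $X\le x_i$ and $X>x_i$ instead.
\end{proof}

The transport problem leaves the two outer slopes $D^-\varphi(x_1)$ and $D^+\varphi(x_M)$ undetermined. As in the proof of Lemma~3.1 of VBS, we take them to be the extreme values of the quantile function, that is, the ends of the support of $\mu$.

\subsection{From Potentials to Confidence Intervals}

Fix $\alpha\in(0,1)$ and identify atoms with their indices. A set $\C\subset\{1,\dots,M\}$ is \emph{admissible} if $Q(\C)\ge1-\alpha$. It need not consist of consecutive indices. Put
\[
a=\min\C,\quad b=\max\C,\quad s=V_{a-1},\quad t=V_b,
\qquad\text{so that}\quad t-s\ge1-\alpha .
\]
For a potential $\varphi_n$ from $Q$ to $P_n$ write $u_i^\pm=D^\pm\varphi_n(x_i)$. The population confidence interval is
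\[
\mathcal I_{n,Q}=\hat\theta_n-r_n^{-1}[u_a^-,u_b^+].
\]

\section{Empirical Confidence Intervals and Ranks}\label{sec:emp}

Let $\hat P_n$ estimate $P_n$, let $\hat\varphi_n$ be any measurably chosen potential from $Q$ to $\hat P_n$, and write $\hat u_i^\pm=D^\pm\hat\varphi_n(x_i)$. Define
\[
\hJ=[\hat u_a^-,\hat u_b^+],\qquad \hI=\hat\theta_n-r_n^{-1}\hJ .
\]
By Lemma~\ref{lem:quantile}, the ends of $\hJ$ are an $s$-quantile and a $t$-quantile of $\hat P_n$. The non-coverage probability, defined in equation (3.11) of VBS, is
\begin{equation}\label{eq:def}
\nc=\PP(\theta_0\notin\hI)=\PP(\vartheta_n\notin\hJ).
\end{equation}
This is a non-random number, so \eqref{eq:vbs} either holds surely or fails surely. Its random counterpart is treated in Section~\ref{sec:cond}.

\paragraph{Assumptions}
As in VBS, the source $Q$ and the admissible set $\C$ are deterministic. The asymptotic result uses only H1 below, and the finite-sample results use only H2.
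\begin{description}
\item[H1 (Weak Convergence).] For a metric $\rho$ of weak convergence, $\rho(P_n,P_\infty)\to0$, and $\rho(\hat P_n,P_\infty)\to0$ in probability. The support of $P_\infty$ is an interval.
\item[H2 (Replicates).] $\hat P_n$ is the empirical law of $m\ge1$ replicates which, given the data, are i.i.d.\ with law $P_n$.
\end{description}
H1 is contained in Assumption A3 of VBS. H2 is the sampling model of their finite-sample theorems; compare their Remark~3.6. Since $P_n$ is not random, H2 makes $\vartheta_n$ and the replicates $m+1$ i.i.d.\ variables.

\subsection{Asymptotic Properties}

Lemma~\ref{lem:quantile} reduces Theorem~3.1 of VBS to the standard argument for convergence of quantiles. No stability theorem for potentials is needed.

\begin{theorem}[Asymptotic Equivalence]\label{th:asym}
Assume H1 and $0<s<t<1$. Then the Hausdorff distance satisfies $r_n\,d_H(\hI,\mathcal I_{n,Q})\to0$ in probability. In particular, $d_H(\hI,\mathcal I_{n,Q})\to0$ in probability for any rate with $\inf_n r_n>0$.
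\end{theorem}

\begin{proof}
Fix $p\in\{s,t\}$ and $\varepsilon>0$, and let $z$ be the smallest $p$-quantile of $P_\infty$. The inequalities
\[
\mu\big((-\infty,z-\varepsilon]\big)<p<\mu\big((-\infty,z+\varepsilon)\big)
\]
hold for $\mu=P_\infty$. The first holds by the choice of $z$. If the second failed, $(z,z+\varepsilon)$ would be a gap in the support. By the portmanteau theorem both persist on a weak neighborhood of $P_\infty$, and they confine every $p$-quantile of $\mu$ to $(z-\varepsilon,z+\varepsilon)$. So, by Lemma~\ref{lem:quantile} and with probability tending to one,
\[
r_n\,d_H(\hI,\mathcal I_{n,Q})=\max\{|\hat u_a^--u_a^-|,\,|\hat u_b^+-u_b^+|\}<2\varepsilon.\qedhere
\]
\end{proof}

\begin{remark}
If $s=0$ or $t=1$, an endpoint is an outer slope and the statement depends on the convention. With the ends of the support it is false: for Gaussian $P_n$ and empirical $\hat P_n$, only one of the two intervals is bounded. If potentials are instead set to $+\infty$ outside $[x_1,x_M]$, the intervals share their infinite endpoints, and the proof above applies to any finite one.
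\end{remark}

\subsection{Finite-Sample Bounds}\label{sec:finite}

Put
\[
k=\lfloor ms\rfloor+\lfloor m(1-t)\rfloor+2,\qquad \kappa=\frac{k}{m+1}.
\]

\begin{proposition}[Rank Bound]\label{pr:rank}
Under H2, for any $P_n$, any $Q$ and any admissible $\C$,
\begin{equation}\label{eq:rank}
\nc\le\kappa\le1-\Big(t-s-\frac2{m+1}\Big)_+\le\alpha+\frac2{m+1}.
\end{equation}
\end{proposition}

\begin{proof}
Sort $\vartheta_n$ and the replicates, breaking ties at random. By symmetry, the number $R$ of replicates preceding $\vartheta_n$ is uniform on $\{0,\dots,m\}$. By Lemma~\ref{lem:quantile}, at most $ms$ replicates lie strictly below $\hJ$, and at most $m(1-t)$ lie strictly above it. So $\vartheta_n\notin\hJ$ forces $R\le ms$ or $m-R\le m(1-t)$, which leaves at most $k$ values of $R$. This proves $\nc\le\kappa$. The other two inequalities hold because the integer $k-2$ is at most $m(1-t+s)<m$, and because $t-s\ge1-\alpha$.
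\end{proof}

We now define the terms of \eqref{eq:vbs}. For $i\in\C$ the gap is
\[
g_i=\min\{u_i^--u_a^-,\ u_b^+-u_i^+\},
\]
with $g_a=g_b=0$ also when an endpoint is infinite. Let $F_n$ be the c.d.f.\ of $P_n$ and $\mathcal T_\lambda=\int e^{\lambda y}\,dP_n(y)$. The two conditions of VBS are the following.
\begin{description}
\item[Condition 1.] The support of $P_n$ is a compact interval, on which $P_n$ has a density of at least $f_{\min}>0$. In this case $A(g)=0$.
\item[Condition 2.] For some $\lambda_n>0$, $\mathcal T_\lambda$ is finite on $[-\lambda_n,\lambda_n]$. For some $\varepsilon_n\in(0,1/2)$ with $\varepsilon_n\to0$, the law $P_n$ has a density of at least $f_{\min}>0$ on $[F_n^{-1}(\varepsilon_n),F_n^{-1}(1-\varepsilon_n)]$. In this case
\[
A(g)=2m\inf_{0\le\lambda\le\lambda_n}(\mathcal T_\lambda+\mathcal T_{-\lambda})\,e^{-\lambda g/2}.
\]
\end{description}
Write $w_i=2\exp(-mf_{\min}^2g_i^2/2)+A(g_i)$.

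\begin{theorem}[Upper Bound on the Non-Coverage Probability]\label{th:main}
Assume H2, and let $Q$ be any source and $\C$ any admissible set. Suppose that Condition 1 holds, or that Condition 2 holds together with at least one of
\[
\text{\rm(a)}\quad\varepsilon_n<\min\{s,1-t\},
\qquad\qquad
\text{\rm(b)}\quad\frac2{m+1}\le\alpha\le1-\frac1{7m}.
\]
Then
\begin{equation}\label{eq:main}
\nc\le\kappa\le\alpha+\sum_{i\in\C}q_iw_i .
\end{equation}
In particular, \eqref{eq:vbs} holds for every $\delta\in(0,1)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:rank}, only the second inequality needs proof.

\emph{Condition 1, or Condition 2 with (a).} In both cases the density is at least $f_{\min}$ on $[u_a^-,u_b^+]$. Let $B=\{i\in\C:w_i<1\}$. For $i\in B$ we have $f_{\min}g_i>m^{-1/2}$, since $2e^{-1/2}>1$. The intervals $(u_a^-,u_i^-)$ and $(u_i^+,u_b^+)$ have length at least $g_i$, and by Lemma~\ref{lem:quantile} their masses are at most $V_{i-1}-s$ and $t-V_i$. Hence
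\[
\min\{V_{i-1}-s,\ t-V_i\}\ge f_{\min}g_i>\frac1{m+1},\qquad i\in B.
\]
The disjoint intervals $(V_{i-1},V_i)$, $i\in B$, thus lie in $(s+\frac1{m+1},\,t-\frac1{m+1})$. Adding their lengths and using \eqref{eq:rank} gives $Q(B)\le1-\kappa$. Therefore
\[
\alpha+\sum_{i\in\C}q_iw_i\ge\alpha+Q(\C)-Q(B)\ge1-Q(B)\ge\kappa .
\]

\emph{Condition 2 with (b).} If $s<1/m$ and $1-t<1/m$, then $\kappa=2/(m+1)\le\alpha$ and we are done. Otherwise we may assume $1-t\ge1/m$, because reflecting the line exchanges $s$ and $1-t$ and preserves $A$ and the gaps. Let $i\in\C$ and $\lambda\ge0$. By Lemma~\ref{lem:quantile}, $P_n$ gives mass at least $1/m$ to $[u_b^+,\infty)$ and at least $V_i$ to $(-\infty,u_i^+]$. The arithmetic--geometric mean inequality yields
\[
\mathcal T_\lambda+\mathcal T_{-\lambda}\ge\frac1m e^{\lambda u_b^+}+V_ie^{-\lambda u_i^+}\ge2\sqrt{V_i/m}\;e^{\lambda g_i/2},
\]
so $w_i\ge A(g_i)\ge4\sqrt{mV_i}$. The intervals $(V_{i-1},V_i)$, $i\in\C$, have total length at least $1-\alpha$, and the square root is increasing. Hence
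\[
\sum_{i\in\C}q_iw_i\ge4\sqrt m\int_0^{1-\alpha}\sqrt v\,dv=\frac83\sqrt{m(1-\alpha)}\,(1-\alpha)\ge1-\alpha,
\]
where the last step uses $m(1-\alpha)\ge1/7>9/64$. So the right side of \eqref{eq:main} is at least $1\ge\kappa$.
\end{proof}

\section{Conditional Coverage and Range of Validity}\label{sec:range}

The results of this section are not needed for Theorem~\ref{th:main}. Their proofs are in the Appendix.

\subsection{Coverage Given the Replicates}\label{sec:cond}

The parameter $\delta$ in \eqref{eq:vbs} suggests a second reading, in which the number \eqref{eq:def} is replaced by the random variable
\[
N=P_n\big(\mathbb R\setminus\hJ\big).
\]
This is the non-coverage probability given the replicates, and its mean is $\nc$. The comparison \eqref{eq:main} serves for this reading as well.

\begin{corollary}[Conditional Non-Coverage]\label{cor:cond}
Under H2, for every $\delta\in(0,1)$ and with probability at least $1-\delta$,
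\[
N\le\kappa+\sqrt{\frac{\ln(1/\delta)}{2m}} .
\]
Under the hypotheses of Theorem~\ref{th:main}, the bound \eqref{eq:vbs} therefore holds for $N$ with probability at least $1-\delta$ whenever $4m\sum_iq_i^2\ge1$, and in particular whenever $M\le4m$.
\end{corollary}

For comparison, the simulations of VBS use $m=1000$ and a grid of values of $M$ up to $100$.

\subsection{Necessity of the Restrictions}

\begin{proposition}[Counterexamples]\label{pr:counter}
Assume H2.
\begin{enumerate}
\item For every $m$, every $\alpha<2/(m+1)$ and every $\delta\in(0,1)$, there are $P_n$, $Q$ and $\C$ for which Condition 2 holds and \eqref{eq:vbs} fails.
\item For every $m$ and every $\alpha>1-1/(64m^2)$, there are $P_n$, $Q$, $\C$ and $\delta$ for which Condition 2 holds and \eqref{eq:vbs} fails.
\item Without a restriction on $Q$, the version of \eqref{eq:vbs} for $N$ is false, even under Condition~1.
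\end{enumerate}
\end{proposition}

\begin{remark}
The examples point to two steps of the original argument. Its tail estimate assumes that a large difference between a population quantile and an empirical quantile requires a large replicate, whereas the population quantile may be the large one. Its martingale step infers that the increments are bounded by $q_i$ because the summands are, which is not valid for dependent summands.
\end{remark}

\section{Conclusion and Discussion}\label{sec:concl}

The finite-sample bound of VBS follows from three facts: the endpoints are quantiles, the rank of the error is uniform, and the resulting number $\kappa$ is at most the stated bound. The source enters $\kappa$ only through the two levels $s$ and $t$.

Under Condition 2 we have not located the exact upper limit on $\alpha$. When (a) fails, nominal coverages $1-\alpha$ between $1/(64m^2)$ and $1/(7m)$ are covered by neither the theorem nor the counterexamples. Also, like \eqref{eq:vbs} itself, our finite-sample results concern replicates drawn from $P_n$. Bootstrap replicates add an approximation error, for which we refer to \citet{hall} and \citet{pk}.

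\begin{thebibliography}{9}

\bibitem[Dwass(1957)]{dwass}
Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. \emph{Annals of Mathematical Statistics}, 28:181--187.

\bibitem[Hall(1986)]{hall}
Hall, P. (1986). On the number of bootstrap simulations required to construct a confidence interval. \emph{Annals of Statistics}, 14:1453--1462.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Paul and Kuchibhotla(2026)]{pk}
Paul, M. and Kuchibhotla, A.~K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229.

\bibitem[Santambrogio(2015)]{santambrogio}
Santambrogio, F. (2015). \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser.

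\bibitem[Valvason et~al.(2026)]{vbs}
Valvason, C.~Q., del Barrio, E., and Sperlich, S. (2026). An optimal transportation approach for improved confidence intervals. arXiv:2606.22008.

\bibitem[Vovk(2012)]{vovk}
Vovk, V. (2012). Conditional validity of inductive conformal predictors. \emph{Proceedings of the Asian Conference on Machine Learning}, PMLR 25:475--490.

\bibitem[Wilks(1941)]{wilks}
Wilks, S.~S. (1941). Determination of sample sizes for setting tolerance limits. \emph{Annals of Mathematical Statistics}, 12:91--96.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Corollary~\ref{cor:cond}}

\begin{proof}
Put $r=\sqrt{\ln(1/\delta)/(2m)}$. We may assume $\kappa+r<1$, so that $k\le m$. Let $Y_{(1)}\le\dots\le Y_{(m)}$ be the sorted replicates, $j=\lfloor ms\rfloor+1$ and $l=m-\lfloor m(1-t)\rfloor$. Then $l-j=m+1-k\ge1$, and Lemma~\ref{lem:quantile} gives $[Y_{(j)},Y_{(l)}]\subset\hJ$.

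Represent the replicates as $F_n^{-1}(U_i)$ with i.i.d.\ uniform $U_i$. Since $F_n^{-1}$ maps $[U_{(j)},U_{(l)}]$ into $[Y_{(j)},Y_{(l)}]$, we have $N\le1-(U_{(l)}-U_{(j)})$. The right side is a sum of $k$ of the $m+1$ uniform spacings. The spacings are uniform on a simplex, hence exchangeable, so this sum has the law of $U_{(k)}$.

Let $S$ be binomial with parameters $m$ and $\kappa+r$. The inequality of \citet{hoeffding} states that $\PP(S\le\mathbb ES-mr)\le e^{-2mr^2}$. As $k-1\le k-\kappa=m\kappa$,
\[
\PP(N>\kappa+r)\le\PP(U_{(k)}>\kappa+r)=\PP(S\le k-1)\le e^{-2mr^2}=\delta .
\]
The remaining claims follow from \eqref{eq:main} and $\sum_iq_i^2\ge1/M$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:counter}}

\begin{proof}
Each example involves one $n$ and one $Q$, so the assumptions of VBS on limits in $n$ and $M$ do not constrain it. Each $P_n$ is centered and has a density. Taking $\lambda=0$ shows that $w_i\le2+4m$ always.

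\emph{1.} Let $P_n$ have density $e^{-|y|}/2$. Condition 2 holds with $\lambda_n=1/2$ and $\varepsilon_n=f_{\min}=1/4$. Give $Q$, from left to right, the weights $\eta^2,\eta$, then $K$ equal weights, then $\eta,\eta^2$. Let $\C$ omit the first and the last atom. For small $\eta$ this set is admissible and $0<s=1-t<1/m$. Thus $\hJ$ runs from the smallest to the largest replicate, and $\nc=2/(m+1)$.

Since $F_n^{-1}(p)=\ln(2p)$ for $p\le1/2$, the $K$ middle atoms have $g_i\ge\ln(1/\eta)$. Their $w_i$ therefore tend to zero uniformly as $\eta\to0$. The other two atoms of $\C$ contribute at most $2\eta(2+4m)$. So the right side of \eqref{eq:vbs} tends to $\alpha<2/(m+1)$ as $\eta\to0$ and $K\to\infty$.

\emph{2.} Put $\eta=1-\alpha$, write $\mathcal U$ for a uniform law, and for small $\tau>0$ and large $L$ let
\begin{align*}
P_n={}&(1-2\eta-\tau)\,\mathcal U[-1,1]+\tau\,\mathcal U[-2L-3,2L+3]\\
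&+\eta\,\mathcal U[-L-2,-L-1]+\eta\,\mathcal U[L+1,L+2].
\end{align*}
Condition 2 holds with $\lambda_n=1$ and $\varepsilon_n=f_{\min}=1/4$. Cut the line at $-2L-2$, $-L-2$, $-L-1$ and $-1$, and let $q_1,\dots,q_5$ be the $P_n$-masses of the five pieces. Then $q_2,q_4\le\tau$ and $\eta\le q_3\le\eta+\tau$. The set $\C=\{2,3,4\}$ is admissible, with $g_3=L$ and $0<s<t\le\eta+\tau<1/m$. Hence $\hJ$ is a single point and $\nc=1$.

Take $\lambda=\ln(1/\eta)/L$, so that $e^{-\lambda g_3/2}=\sqrt\eta$. Letting $\tau\to0$ and then $L\to\infty$ gives $\mathcal T_{\pm\lambda}\to2-2\eta+\eta^2<2$. So the upper limit of $w_3$ is at most $8m\sqrt\eta<1$. For suitable $L$ and $\tau$ we get $\alpha+\sum_{i\in\C}q_iw_i<\alpha+\eta=1$, and \eqref{eq:vbs} fails for $\delta$ close to one.

\emph{3.} Take $P_n=\mathcal U[-1/2,1/2]$, $f_{\min}=1$, $\alpha=0.1$, $m=1000$ and $\delta<2^{-m}$. Let $Q$ be uniform on $M$ atoms, with $M$ a multiple of $20$, and let $\C$ consist of the central $0.9M$ atoms. The gaps are multiples of $1/M$ and each value occurs at most twice, so
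\[
\sum_{i\in\C}q_iw_i\le\frac4M\sum_{j\ge0}e^{-mj^2/(2M^2)}\le\frac4M+4\sqrt{\frac{\pi}{2m}}<\frac4M+0.16 .
\]
For large $M$ the right side of \eqref{eq:vbs} is therefore below $1/2$. But with probability $2^{-m}>\delta$ all replicates are positive, and then $N\ge1/2$.
\end{proof}

\end{document}
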